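# Unbounded sign-flip confidence sets in generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-flip score tests keep their asymptotic level when the variance of a generalized linear model is misspecified, and they have recently been inverted to give confidence intervals. We ask whether the inverted set is bounded. In several common models it is not, however large the sample, because the p-value rises again far from the estimate. In simple logistic regression with a continuous covariate, the standardized p-value is eventually at least $1/4$ in both directions. In gamma and negative binomial regression with continuous covariates and $q$ nuisance coefficients, its value at infinity is asymptotically at least $2^{-q-1}$, and this constant is sharp. For power variances between Poisson and gamma, it has an explicit random limit. In simple gamma regression we also locate the spurious half-lines, which can approach the true value even when the covariate has moments of all orders. For covariate tails $\exp(-x^\kappa)$, the test is consistent exactly when $\kappa>1/2$. Below this threshold, the published bisection algorithm returns an infinite bound with probability tending to one. Computing the effective score with observed information restores boundedness.

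## 1 Introduction

The variance function of a generalized linear model (GLM) is rarely known, and inference that relies on it can be badly miscalibrated. The sign-flip score tests of Hemerik et al. (2020) and De Santis et al. (2025) require only a correct model for the mean. Panarotto, De Santis and Finos (2026) invert these tests, and define the confidence bounds as the infimum and supremum of the values that are not rejected. They prove that the effective p-value is monotone in the linear model, and give an asymptotic argument for other GLMs. They regard the remaining non-monotonicity as a small-sample matter.

The geometry of inverted randomization tests has mostly been studied for shift parameters and linear models. Luo et al. (2021) and Glazer and Stark (2024) explain the role of monotonicity. Cai et al. (2023) prove convexity for a sign-change test, and Carè (2022) gives a boundedness condition for sign-perturbed sums in linear regression. Zhu and Liu (2025) and Xu (2025) recover non-monotone p-value functions by solving polynomial equations. These arguments do not extend to GLMs, where the null fit and the weights depend nonlinearly on the tested value.

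Unbounded confidence sets are familiar under weak identification, where they cannot be avoided (Dufour, 1997; Smucler et al., 2025). Classical tests can also fail at distant alternatives, as shown by Hauck and Donner (1977) for the Wald test and by Freedman (2007) for the score test. We know of no study of the sign-flip p-value at distant values in a nonlinear GLM.

Here we determine this behavior for logistic and log-link models. The confidence set can be unbounded although the model is correct, the parameter is strongly identified and the log-likelihood is strictly concave. There are two separate causes. One is the standardization of the flipped scores. The other is the use of expected information with a non-canonical link.

Section 2 recalls the tests. Section 3 finds the p-value at infinity. Section 4 describes the whole confidence set in simple gamma regression, with consequences for power and for the bisection algorithm. Section 5 concludes, and Appendix A contains the proofs.

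## 2 Sign-flip score tests

We observe responses $y_i$, a target covariate $x_i$ and nuisance covariates $\mathbf z_i\in\mathbb R^q$, for $i=1,\dots,n$. The design $(X,Z)$ has full column rank. The working model has an increasing mean function $\mu_i=\mu(\eta_i)$, with $\eta_i=x_i\beta+\mathbf z_i^T\boldsymbol\gamma$, and variance function $V$. Let $\ell_i(\eta_i)$ be the log-likelihood or quasi-log-likelihood of unit $i$, and put
$$
\psi_i=\ell_i'(\eta_i)=\frac{\mu'(\eta_i)(y_i-\mu_i)}{V(\mu_i)},\qquad w_i=\frac{\mu'(\eta_i)^2}{V(\mu_i)} .
$$
To test $H_0:\beta=\beta_0$ against $\beta>\beta_0$, these quantities are evaluated at the null fit, which solves $\sum_i\mathbf z_i\psi_i=0$.

Let $W=\mathrm{diag}(w_i)$, and define
$$
\tilde x=X-Z(Z^TWZ)^{-1}Z^TWX,\qquad H=W^{1/2}Z(Z^TWZ)^{-1}Z^TW^{1/2}.
$$
For a flip $F=\mathrm{diag}(f_i)$, $f_i=\pm1$, the effective score is, up to a common factor,
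$$
S(F)=\sum_i f_i\nu_i,\qquad \nu_i=\tilde x_i\psi_i .
$$
We write $S=S(I)$. The standardized score is proportional to $S(F)/d_F$, where $d_F\in[0,1]$ is given by
$$
1-d_F^2=\frac{\|HFW^{1/2}\tilde x\|^2}{\|W^{1/2}\tilde x\|^2}. \tag{1}
$$

Following Hartigan (1969), we identify a flip with the subsample $A=\{i:f_i=-1\}$. Let $\Pr_A$ denote the uniform distribution on the $2^n$ subsamples, with the data fixed. Set
$$
D_A=\sum_{i\in A}\nu_i,\qquad K_A=\tfrac12(1-d_F)S .
$$
Since $S(F)=S-2D_A$, the effective and standardized p-values are
$$
p(\beta_0)=\Pr\nolimits_A(D_A\le0),\qquad p^*(\beta_0)=\Pr\nolimits_A(D_A\le K_A). \tag{2}
$$
We say that a flip *counts* if it satisfies the relevant inequality in (2). If $S\ge0$, then $p^*\ge p$. We speak of *simple* regression when $Z$ is just an intercept. In that case (1) becomes
$$
1-d_F^2=\frac{4\left(\sum_{i\in A}w_i\tilde x_i\right)^2}{\sum_i w_i\,\sum_i w_i\tilde x_i^2}. \tag{3}
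$$

To the left of the estimate $\hat\beta$, the equitailed $(1-\alpha)$-confidence set consists of the $\beta_0$ with p-value at least $\alpha/2$. The right part is obtained by changing the sign of $X$, so we state results for the left part only.

We use the theorem of Wilkie (1996): a subset of $\mathbb R$ defined by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$ is a finite union of points and intervals. Throughout, each $\ell_i$ is built from arithmetic operations, $\exp$ and $\log$. The theorem therefore applies to the set of $\beta_0$ at which a given flip counts. In particular, $p$ and $p^*$ are constant on a left half-line, and we call their values there $p(-\infty)$ and $p^*(-\infty)$. The confidence set is unbounded below exactly when this value is at least $\alpha/2$.

With random flips, the number that count at a given point, including $-\infty$, is binomial given the data. Conclusions about finitely many points thus carry over as the number of flips grows, except when the p-value equals $\alpha/2$.

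## 3 The p-value at infinity

### 3.1 Canonical links and observed information

We begin with a case in which the p-value behaves as expected. Write $\ell_A(\beta,\boldsymbol\gamma)=\sum_{i\in A}\ell_i(\eta_i)$.

**Theorem 1.** *Assume that $\ell_i''<0$ on $\mathbb R$ and that the full log-likelihood has a maximizer. Compute $\tilde x$ with the observed weights $-\ell_i''(\eta_i)$, which equal $w_i$ when the link is canonical. Then*
$$
p(-\infty)\le\Pr\nolimits_A(\ell_A\text{ does not have a unique maximizer}).
$$
*If each $\ell_i$ has a finite maximizer and any $q+1$ rows of $(X,Z)$ are linearly independent, the right side equals $2^{-n}\sum_{k\le q}\binom nk$.*

With a canonical link, the effective confidence set is therefore bounded once the estimate exists on more than a fraction $1-\alpha/2$ of the subsamples. The next three results show that this conclusion can fail after standardization, and that it can fail for other links.

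### 3.2 Logistic regression

Order the units by increasing $x_i$, let $N=\sum_i y_i$, and let $M$ be the number of $i$ with $y_i\ne1\{i\le N\}$. Thus $M$ measures how far the data are from separation.

**Theorem 2.** *Consider simple logistic regression. Assume that $x_1,\dots,x_n$ are linearly independent over the rationals, as holds almost surely for a continuous covariate. For every response vector with finite $\hat\beta$,*
$$
p(-\infty)=2^{-M},\qquad \frac14\le p^*(-\infty)\le\frac14+2^{-M}.
$$

At every confidence level of at least 50%, and for every $n$, the standardized set therefore contains two half-lines. The bounds defined by its infimum and supremum are $-\infty$ and $+\infty$. The reason is that the weights concentrate equally on two units, and $d_F\to0$ for the flips that give these units opposite signs.

### 3.3 Between Poisson and gamma

We now take the log link with $V(\mu)=\mu^\xi$. The choice of $\xi$ does not affect the asymptotic level of the test, but it does affect boundedness.

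**Theorem 3.** *Consider simple regression with log link and $1\le\xi<2$. Let $(x_i,y_i)$ be i.i.d. with $y_i\ge0$, and let $x_i$ have a density $g$ on a compact interval. Assume that $g(x)\to g_-$ at the left endpoint and $g(x)\Pr(y>0\mid x)\to g_+$ at the right endpoint, with $g_\pm\in(0,\infty)$. Let $B_1,B_2,\dots$ be independent Bernoulli variables with mean*
$$
\omega=\frac{(\xi-1)g_-}{(\xi-1)g_-+(2-\xi)g_+},
$$
*and let $\tau=\inf\{k:B_k=1\}$. As $n\to\infty$,*
$$
p(-\infty)\xrightarrow{d}\frac14\sum_{k\ge1}B_k2^{-k},\qquad
p^*(-\infty)\xrightarrow{d}\frac14\Big(2^{-\tau}+\sum_{k\ge1}B_k2^{-k}\Big).
$$

Both limits vanish for the Poisson variance. For every $1<\xi<2$ and $\alpha<1/2$, the limiting probability of an unbounded set is positive.

With a uniform covariate and positive responses, $\omega=\xi-1$. At $\xi=3/2$ the first limit is then uniform on $(0,1/4)$. The effective 95% set is unbounded below with limiting probability $0.9$.

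### 3.4 Gamma and negative binomial regression

For these two log-link models we allow further covariates. The gamma model has $V(\mu)=\mu^2$ and positive responses. The negative binomial model has $V(\mu)=\mu+\mu^2/\theta$ and count responses. Its parameter $\theta$ is estimated by maximum likelihood under each null, taking the smallest maximizer if there are several. Neither model needs to be correct.

**Theorem 4.** *Let the observations be i.i.d. with $\Pr(y>0)>0$. Let one of the $q$ columns of $Z$ be an intercept. Assume that the non-constant covariates, including $x$, have a joint density and finite fourth moments. In either model,*
$$
\min\{p(-\infty),p^*(-\infty)\}\ge2^{-q-1}-o_P(1).
$$
*Suppose also that the responses are positive, and that either $q=1$ or the non-constant covariates are jointly normal. Then $p(-\infty)$ and $p^*(-\infty)$ converge in probability to $2^{-q-1}$.*

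With an intercept and at most three other nuisance covariates, the 95% set is thus unbounded with probability tending to one. Under the additional assumptions, it is bounded with probability tending to one when there are four or more.

### 3.5 An example

Take simple gamma regression with $x=(-3,-2,\dots,3)$ and any positive responses. Then $\nu_i=x_i(7\pi_i-1)$, where $\pi$ is the probability vector proportional to $y_ie^{-\beta_0x_i}$. As $\beta_0\to-\infty$,
$$
\nu\to(3,\,2,\,1,\,0,\,-1,\,-2,\,18).
$$
Twelve subsets of these numbers have a negative sum. Hence $p^*(-\infty)\ge p(-\infty)\ge12/128$, and the 95% set is unbounded whatever the responses.

With observed weights, $\nu_i=(x_i-\sum_j\pi_jx_j)(7\pi_i-1)$. All seven terms are eventually positive, so $p(-\infty)=1/128$ and the effective 95% set is bounded.

## 4 Location of the half-lines

The half-lines would matter little if they always stayed far from the estimate. To locate them, consider the simple gamma working model with data
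$$
y_i=\exp(\gamma+\beta x_i)\,\varepsilon_i .
$$
The $\varepsilon_i$ are i.i.d., positive and independent of the covariate, with mean one and variance $\sigma_\varepsilon^2\in(0,\infty)$. This includes the correctly specified model. The $x_i$ are i.i.d. and continuous, with variance $\sigma_x^2$ and moments of all orders. The asymptotic standard error of $\hat\beta$ is $s_n=\sigma_\varepsilon/(\sigma_x\sqrt n)$.

Let $x_{[1]}>x_{[2]}>\cdots$ be the ordered covariate values. Put $T_0=\infty$ and, for $m\ge1$,
$$
\Delta_m=x_{[1]}-x_{[m+1]},\qquad T_m=\frac{\log n}{2\Delta_m}.
$$
We assume that, for each $m\ge1$,
$$
\#\{i:x_{[1]}-x_i\le4\Delta_m\}=O_P(1). \tag{4}
$$
This holds in the Gumbel and reversed Weibull domains of attraction. There the affinely normalized sample converges to a Poisson process with finitely many points above each level (Resnick, 1987). Uniform, normal, Weibull and lognormal covariates are all covered.

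**Theorem 5.** *Fix $L>0$, $\delta\in(0,1)$ and a sequence $L_n\to\infty$. The following statements hold for $p$ and for $p^*$.*

1. *Uniformly over $|\beta_0-\beta|\le L/\sqrt n$, we have $p(\beta_0)=\Phi\{(\beta_0-\hat\beta)/s_n\}+o_P(1)$.*
2. *For $m\ge0$, uniformly over $L_n/\sqrt n\le\beta-\beta_0\le(1-\delta)T_m$, we have $p(\beta_0)\le2^{-m-2}+o_P(1)$.*
3. *For $m\ge1$, uniformly over $\beta-\beta_0\ge(1+\delta)T_m$, we have $p(\beta_0)\ge2^{-m-1}-o_P(1)$.*

As $\beta_0$ moves away from the estimate, the p-value first falls to zero. It then climbs back to $1/4$, doubling at each of the distances $\dots,T_3,T_2,T_1$.

**Corollary 1.** *Let $2^{-m-1}<\alpha<2^{-m}$ with $m\ge1$, and define*
$$
C_\delta=\big(-\infty,\ \beta-(1+\delta)T_m\big]\ \cup\ \big[\hat\beta-(1-\delta)z_{1-\alpha/2}\,s_n,\ \hat\beta\big].
$$
*For either test and any $\delta\in(0,1)$, with probability tending to one, the left part of the confidence set contains $C_\delta$ and is contained in $C_{-\delta}$.*

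For a 95% set, $m=4$. The distance $T_m$ has order $n\log n$ for a uniform covariate and $(\log n)^{3/2}$ for a normal one. For longer tails it can tend to zero.

This affects the algorithm of Panarotto et al. (2026, Section 3.2). The algorithm looks for a rejected value among $\hat\beta-\epsilon,\dots,\hat\beta-10\epsilon$, with a step $\epsilon\ge0.2$. If it finds none, it reports an infinite bound.

**Corollary 2.** *Let $\alpha$ and $m$ be as in Corollary 1, and use either test.*

(a) *Let $\Pr(x>s)=\exp(-s^\kappa)$ for $s\ge0$, and fix $t=\beta-\beta_0>0$. The power of the one-sided test at level $\alpha/2$ converges to*
$$
1\ \text{ if }\kappa>\tfrac12,\qquad \big(1-e^{-1/(4t)}\big)^m\ \text{ if }\kappa=\tfrac12,\qquad 0\ \text{ if }\kappa<\tfrac12 .
$$

(b) *If $\kappa<1/2$, or if $x$ is lognormal, the p-value converges in probability to $1/4$ uniformly over $\beta_0\le\beta-c$, for every $c>0$. The algorithm then returns the lower bound $-\infty$ with probability tending to one.*

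Part (b) applies, for instance, to a correctly specified gamma regression on a lognormal covariate that has no effect. The Wald interval has length of order $n^{-1/2}$ there, but the algorithm steps over the entire rejection region.

Part (b) also bears on Theorem 3 of Panarotto et al. (2026), which states asymptotic monotonicity. Its proof considers values within $O(n^{-1/2})$ of $\hat\beta$, and this restriction cannot simply be dropped. Indeed, $p(\beta)$ is asymptotically uniform while $p(\beta-1)\to1/4$. The event $\{\beta<\hat\beta,\ p(\beta-1)>p(\beta)\}$ therefore has limiting probability $1/4$.

## 5 Discussion

Non-monotonicity of sign-flip p-values persists in large samples, and in standard models it makes the confidence set unbounded. Coverage is not harmed, since it depends only on the test of the true value. What can be lost is the informativeness of the bounds and, for long-tailed covariates, the consistency of the test.

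The results suggest two changes. First, the step of the search should shrink with the standard error. In the setting of Corollary 1, a step asymptotic to the Wald half-width reaches a rejected value within two attempts, with probability tending to one. Bisection then finds the end of the central piece.

Second, the effective score can be computed with observed weights, so that Theorem 1 applies. This replaces $\tilde x$ by $\tilde x+Z\mathbf c$ for some vector $\mathbf c$. It leaves $S$ unchanged and adds $\mathbf c^T\sum_i f_i\mathbf z_i\psi_i$ to $S(F)$. At the true value the sum is $O_P(\sqrt n)$ in regular designs, and $\mathbf c=o_P(1)$ when the average observed and expected informations have the same nonsingular limit. The asymptotic level is then preserved. The roles are the reverse of those in Freedman (2007), where observed information is a cause of inconsistency.

Our negative results require a target covariate without ties, so they do not cover the binary tumor-stage indicator analyzed by Panarotto et al. (2026). We have located the half-lines only in simple gamma regression, and we report no simulations. It remains open to find a standardization that keeps the small-sample accuracy of De Santis et al. (2025) and also satisfies the bound in Theorem 1.

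## Appendix A: Proofs

### A.1 Proof of Theorem 1

A finite concave function with a unique maximizer tends to $-\infty$ at infinity. Hence the null fit $\hat{\boldsymbol\gamma}(\beta_0)$ exists and is unique. Let $W_o$ be the matrix of observed weights. The implicit function theorem, applied to $\sum_i\mathbf z_i\psi_i=0$, gives the standard formula
$$
\hat{\boldsymbol\gamma}'(\beta_0)=-(Z^TW_oZ)^{-1}Z^TW_oX .
$$
Thus $d\eta_i/d\beta_0=\tilde x_i$, and
$$
D_A=\frac{d}{d\beta_0}\,\ell_A\{\beta_0,\hat{\boldsymbol\gamma}(\beta_0)\}.
$$
By Wilkie's theorem, either $D_A>0$ on a left half-line or $D_A\le0$ on a left half-line. In the second case $\ell_A$ stays bounded below along the null fits as $\beta_0\to-\infty$, so it cannot have a unique maximizer. This proves the inequality.

Under the additional assumptions, each $\ell_i$ is bounded above and tends to $-\infty$ at both ends. Then $\ell_A$ has a unique maximizer exactly when the rows in $A$ have rank $q+1$, that is, when $|A|>q$. ∎

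### A.2 Proof of Theorem 2

Let $x_1<\dots<x_n$ and $\beta_0\to-\infty$. Write $\mathcal M=\{i:y_i\ne1\{i\le N\}\}$. Since $\hat\beta$ is finite, we have $n\ge3$, $1\le N<n$ and $M\ge2$.

The intercept equation is
$$
\sum_{i\le N}(1-\mu_i)=\sum_{i>N}\mu_i .
$$
The largest terms on the two sides, $1-\mu_N$ and $\mu_{N+1}$, are therefore within a factor $n$ of each other. The smaller tends to zero because $\eta_N-\eta_{N+1}\to\infty$, so both do.

It follows that $\mu_i\to1\{i\le N\}$ and $w_i\sim e^{-|\eta_i|}$. Each side of the equation is asymptotic to its largest term. Hence $w_N\sim w_{N+1}$, and all other weights are $o(w_N)$.

With $c=(x_N+x_{N+1})/2$, we obtain
$$
\tilde x_i\to x_i-c,\qquad \nu_i\to a_i:=|x_i-c|\,1\{i\in\mathcal M\},\qquad S\to\sum_i a_i>0 .
$$
For $i\notin\mathcal M$, the factors $\tilde x_i$ and $y_i-\mu_i$ eventually have opposite signs. So $D_A\le0$ eventually if and only if $A\cap\mathcal M=\emptyset$. This gives $p(-\infty)=2^{-M}$.

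By (3), $d_F\to1$ if $f_N=f_{N+1}$, and $d_F\to0$ otherwise. A flip of the first kind counts for $p^*(-\infty)$ only if $A\cap\mathcal M=\emptyset$.

The flips of the second kind form $2^{n-2}$ pairs $\{F,-F\}$. We have $d_F>0$, since $d_F=0$ would make all $|\tilde x_i|$ equal. So at most one member of each pair satisfies $S(F)\ge d_FS$, which proves the upper bound.

Suppose $\mathcal M$ contains an index other than $N$ and $N+1$. Rational independence then gives $\sum_i f_ia_i\ne0$ for every $F$. Exactly one member of each pair counts, so $p^*(-\infty)\ge1/4$. In the remaining case $M=2$, and $p^*(-\infty)\ge p(-\infty)=1/4$. ∎

### A.3 Proof of Theorem 3

Put $a=\xi-1$, $b=2-\xi$ and $t=-\beta_0$. Order the units so that $x_1<\dots<x_n$, and let $\delta_i=x_i-x_1$. We first let $t\to\infty$ with the data fixed.

Here $\psi_i=y_i\mu_i^{-a}-\mu_i^b$ and $w_i=\mu_i^b$. By the intercept equation, after division by a common positive factor,
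$$
\psi_i=\pi_i-\rho_i,\qquad w_i=\rho_i,
$$
where $\pi_i\propto y_ie^{atx_i}$ and $\rho_i\propto e^{-btx_i}$ are probability vectors. Thus $D_A=P_A-Q_A$, with
$$
P_A=\sum_{i\in A}\tilde x_i\pi_i,\qquad Q_A=\sum_{i\in A}\tilde x_i\rho_i=-Q_{A^c}.
$$
We have $\tilde x_1\sim-\delta_2\rho_2$, $\tilde x_i\to\delta_i$ for $i\ge2$, and $\sum_i\rho_i\tilde x_i^2\sim\delta_2^2\rho_2$. Since $Q_A=O(\rho_2)$, equation (3) gives $d_F\to1$.

We disregard the subsamples that contain no $i\ge2$ with $y_i>0$. Their proportion tends to zero as $n\to\infty$. If $\xi=1$, every other subsample has $\lim D_A>0$ and $K_A\to0$, which proves that case.

Now let $a>0$, and let $j$ be the last index with $y_j>0$. For $i\ge2$ define
$$
e_i^-=b\delta_i,\qquad e_i^+=\begin{cases}a(x_j-x_i),&y_i>0,\\ \infty,&y_i=0.\end{cases}
$$
Then $\rho_i\asymp e^{-te_i^-}$, $\pi_i\asymp e^{-te_i^+}$ and $S\to\delta_j$. With probability tending to one, $j\ge3$, $e_2^-<e_2^+$, and all finite exponents are distinct. We work on this event.

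By (3),
$$
K_A=\{1+o(1)\}\,\frac{\delta_jQ_A^2}{\delta_2^2\rho_2}.
$$
If $A$ contains exactly one of the units 1 and 2, then $|Q_A|\sim\delta_2\rho_2$ and $K_A\sim\delta_j\rho_2$. Otherwise $Q_A=o(\rho_2)$ and $K_A=o(|Q_A|)$. The term $\tilde x_1\pi_1$ is negligible in $P_A$, so $P_A$ is positive and of order $\exp(-t\min_{A\setminus\{1\}}e_i^+)$. There are three cases.

- If $1\notin A$, both $Q_A$ and $Q_A+K_A$ are positive and of order $\exp(-t\min_Ae_i^-)$. In either test, the flip counts exactly when $\min_Ae_i^-<\min_Ae_i^+$.
- If $1,2\in A$, then $D_A=P_A+Q_{A^c}$ with $Q_{A^c}\ge0$, and $K_A=o(Q_{A^c})$. The flip counts in neither test.
- If $1\in A$ and $2\notin A$, then again $D_A>0$, but $D_A-K_A=P_A-\{\delta_j-\delta_2+o(1)\}\rho_2$. The flip does not count for $p$. It counts for $p^*$ exactly when $e_2^-<\min_{A\setminus\{1\}}e_i^+$.

List the units $2,\dots,n$ by increasing $\min(e_i^-,e_i^+)$. Unit $j$ comes first. Let $B_{n,k}=1$ if the unit in position $k+1$ has $e_i^-<e_i^+$, and $B_{n,k}=0$ otherwise. Let $\tau_n$ be the first $k$ with $B_{n,k}=1$. Unit 2 is in position $\tau_n+1$.

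In the first case, a flip counts exactly when the first listed member of $A$ has $e_i^-<e_i^+$. This contributes $\sum_kB_{n,k}2^{-k-2}$ to both p-values. In the third case, $A$ must avoid the first $\tau_n+1$ listed units. This contributes a further $2^{-\tau_n-2}$ to $p^*$.

Finally let $n\to\infty$. By the Poisson limit for a sample near its two endpoints, the positive points $ne_i^-$ and $ne_i^+$ converge to independent Poisson processes on $(0,\infty)$, with rates $g_-/b$ and $g_+/a$. Measuring distances from the first point does not change this law. In the superposition, successive points belong to the first process independently with probability $\omega$.

Hence $(B_{n,k})_k$ converges to $(B_k)_k$ in finite-dimensional distributions. Both expressions are continuous in the product topology, and the theorem follows. ∎

### A.4 Proof of Theorem 4

Let $\mathcal P=\{i:y_i>0\}$ and $t=-\beta_0$. With probability tending to one, $|\mathcal P|>q$ and any $q+1$ rows of the design are linearly independent. In Steps 1 and 2 the data are fixed, and constants may depend on them.

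*Step 1: the negative binomial estimate $\hat\theta$ tends to zero.* The probability of a count $y$ is
$$
\frac{\theta(\theta+1)\cdots(\theta+y-1)}{y!}\,(1+\mu/\theta)^{-\theta}\,(1+\theta/\mu)^{-y}.
$$
Take $\theta=1/t$, set the nuisance slopes to zero, and choose the intercept so that $\min_i\eta_i=0$. Then $1\le\mu_i\le e^{Ct}$, and the likelihood is at least $ct^{-n}$ for $t\ge1$.

Fix $\theta_0>0$. For $\theta\ge\theta_0$ and $y\ge1$, Markov's inequality applied to $Y$ and to $2^{-Y}$ bounds the same probability by
$$
\min\big\{\mu,\ 2^y(1+\mu/(2\theta_0))^{-\theta_0}\big\}\le Ce^{-c|\eta|}.
$$
Since $\max_{\mathcal P}|\eta_i|\ge c(t+\|\boldsymbol\gamma\|)$, the likelihood is at most $Ce^{-c(t+\|\boldsymbol\gamma\|)}$ on $\theta\ge\theta_0$. It also vanishes as $\theta\to0$, uniformly in $\boldsymbol\gamma$.

For large $t$ the maximizers therefore form a nonempty compact subset of $\{\theta<\theta_0\}$, and so $\hat\theta\to0$. The explicit form of the likelihood also shows that Wilkie's theorem still applies.

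*Step 2: the limiting scores.* Up to a common factor, both models have
$$
\psi_i=h_i-w_i,\qquad h_i=\frac{y_i}{\mu_i+\hat\theta},\qquad w_i=\frac{\mu_i}{\mu_i+\hat\theta},
$$
where $\hat\theta=0$ for the gamma model. The intercept equation gives $\sum_ih_i=\sum_iw_i\le n$. Hence $\mu_i\ge y_i/n-\hat\theta$, and $w_i\to1$ on $\mathcal P$.

Choose a sequence $t\to\infty$ along which $h$ and $w$ converge. Then $\tilde x$ and $d_F$ also converge, because the rows in $\mathcal P$ have full rank. From now on these symbols, and $S$, $D_A$ and $K_A$, denote the limits.

On $J=\{i:h_i>0\}$ the linear predictors stay bounded while $t$ diverges, so $|J|\le q$. With $v_i=w_i\tilde x_i$,
$$
D_A=\sum_{i\in A\cap J}h_i\tilde x_i-\sum_{i\in A}v_i,\qquad \sum_iv_i=0. \tag{5}
$$

*Step 3: the lower bound.* Now let $n\to\infty$. The following estimates are uniform over $w\in[0,1]^n$ with $w=1$ on $\mathcal P$. Apply the law of large numbers to the whole sample and to $\mathcal P$. With probability tending to one, for fixed constants $c,C>0$,
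$$
Z^TWZ\succeq cnI,\qquad \sum_{i\in\mathcal P}\tilde x_i^2\ge cn,\qquad |\tilde x_i|\le C(|x_i|+\|\mathbf z_i\|).
$$
In particular, $\max_i|\tilde x_i|=o_P(\sqrt n)$ and $H_{ii}\le C\|\mathbf z_i\|^2/n$. By (1) and the moment assumption,
$$
E_A(1-d_F)\le\frac{\sum_iH_{ii}w_i\tilde x_i^2}{\sum_iw_i\tilde x_i^2}=O_P(1/n).
$$
Since $|S|\le2n\max_i|\tilde x_i|$, we obtain $E_A|K_A|=o_P(\sqrt n)$.

Given $A\cap J=\emptyset$, equation (5) gives
$$
2D_A=\sum_{i\in J}v_i+\sum_{i\notin J}f_iv_i .
$$
Here $\|v\|\ge\sqrt{cn}$ and $\max_i|v_i|=o_P(\sqrt n)$. By the Berry–Esseen inequality, $2D_A/\|v\|$ is asymptotically standard normal. In either test, a proportion $1/2+o_P(1)$ of these flips therefore count. They make up a fraction $2^{-|J|}\ge2^{-q}$ of all flips, which proves the lower bound.

*Step 4: sharpness.* With positive responses, $w=1$ and $\tilde x$ is the ordinary least squares residual. Put $\lambda=h/n$. It is enough to prove that
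$$
\Pr(|J|=q)\to1\quad\text{and}\quad \sqrt n\,\min_{i\in J}\lambda_i\tilde x_i\xrightarrow{P}\infty. \tag{6}
$$
Indeed, $\sum_Av_i=O_P(\sqrt n)$, so (5) and (6) imply that a vanishing proportion of the flips meeting $J$ count.

By the score equations, $\lambda$ is a probability vector with $\sum_i\lambda_i\mathbf z_i=\bar{\mathbf z}$. Let $\lambda'$ be another such vector. Along our sequence,
$$
t\sum_i(\lambda_i-\lambda_i')x_i=\sum_i(\lambda_i'-\lambda_i)\eta_i .
$$
The right side is bounded below, because every $\eta_i$ is bounded below and those in $J$ are bounded. So $\lambda$ maximizes $\sum_i\lambda_ix_i$ among these vectors. For $q=1$ it is the point mass at the largest $x_i$, and (6) follows.

For normal covariates and $q\ge2$, we may replace $X$ by a positive multiple of $X-Z\mathbf c$ and change the basis of $Z$. We may thus assume that the $q$ non-constant covariates are standard normal. Let $\mathcal K\subset\mathbb R^q$ be the convex hull of the sample after centering at its mean. Then $\lambda$ gives the barycentric coordinates of the point where the positive $x$-axis leaves $\mathcal K$.

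Let $r$ and $R$ be the smallest and largest norms on the boundary of $\mathcal K$. By Geffroy (1961), $\mathcal K/\sqrt{2\log n}$ converges in probability to the unit ball in Hausdorff distance. Hence $r\to\infty$ and $R/r\to1$.

The law of $\mathcal K$ is rotation invariant. To find the law of $\lambda$, we may therefore replace the axis by an independent uniform direction. Given $\mathcal K$ and the facet that is hit, the exit point $s$ has density proportional to $\|s\|^{-q}$ on that facet. This is at most $(R/r)^q$ times the uniform density. The facet is a simplex with $q$ vertices, so $|J|=q$ almost surely and
$$
\Pr\big(\min_J\lambda_i<\zeta\mid\mathcal K\big)\le(R/r)^q\,q(q-1)\,\zeta .
$$

Every point of a facet makes an angle of at most $\arccos(r/R)$ with its outer normal. The vertices in $J$ therefore make an angle $o_P(1)$ with the $x$-axis. The least squares slopes of $x$ on the other covariates are also $o_P(1)$. Thus $\min_J\tilde x_i\ge r\{1-o_P(1)\}$, which completes the proof of (6). ∎

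### A.5 Proof of Theorem 5

Here $O_P$ and $o_P$ refer to the joint law of the data and $A$. By Markov's inequality, an event of vanishing joint probability has $\Pr_A$-probability $o_P(1)$.

Relabel the units so that $x_1>\dots>x_n$. The $\varepsilon_i$ remain i.i.d. and independent of the covariate. Put $t=\beta-\beta_0$, $u_i=x_i-\bar x$ and $U=\max_i|u_i|$. The moment assumption gives $U=o_P(n^c)$ for every $c>0$.

The weights are constant, and the intercept equation gives
$$
D_A=G_A(t)-N_A,\qquad G_A(t)=n\,\frac{\sum_{i\in A}u_i\varepsilon_ie^{tu_i}}{\sum_i\varepsilon_ie^{tu_i}},\qquad N_A=\sum_{i\in A}u_i .
$$
Given the data and any fixed number of initial signs, $N_A/\sqrt n$ is asymptotically $N(0,\sigma_x^2/4)$. By (3), $1-d_F$ does not depend on $t$ and is $O_P(1/n)$. Since $|S|\le nU$,
$$
\sup_t|K_A|=O_P(U)=o_P(\sqrt n). \tag{7}
$$
All comparisons below tolerate an error $o_P(\sqrt n)$, so they apply to both tests.

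*Part 1.* Uniformly over $i$ and $|t|\le L/\sqrt n$, we have $e^{tu_i}=1+tu_i\{1+o_P(1)\}$. The law of large numbers then gives
$$
S=\sum_iu_i(\varepsilon_i-1)+nt\sigma_x^2+o_P(\sqrt n),\qquad S(F)=\sum_if_iu_i(\varepsilon_i-1)+o_P(\sqrt n).
$$
The score $S$ increases in $t$ and vanishes at $\beta_0=\hat\beta$. Since $L$ is arbitrary, $(\hat\beta-\beta)/s_n$ is asymptotically standard normal, and
$$
S=n\sigma_x^2(\hat\beta-\beta_0)+o_P(\sqrt n).
$$
Given the data, the flipped sum is asymptotically normal with variance $n\sigma_x^2\sigma_\varepsilon^2$. Part 1 follows.

*Part 2.* Let $k=\min A$, which is $O_P(1)$. We write $\gtrsim$ and $\lesssim$ for inequalities up to a positive factor that does not depend on $t$ and is bounded away from $0$ and $\infty$ in probability.

By the strong law, simultaneously for all $l\ge k$,
$$
\sum_{i\le l,\ i\in A}\varepsilon_i\gtrsim l-k+1 .
$$
Likewise $\sum_{i\le l}\varepsilon_i\lesssim l$ for all $l$. Summation by parts gives, for all nonnegative nonincreasing sequences $(b_i)$,
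$$
\sum_{i\in A}\varepsilon_ib_i\gtrsim\sum_{i\ge k}b_i,\qquad \sum_i\varepsilon_ib_i\lesssim\sum_ib_i. \tag{8}
$$

For $t>0$ let $E(t)=\sum_{i\ge k}e^{tu_i}$. Fix $c>0$ such that, with probability tending to one, at least $cn$ indices $i\ge k$ have $u_i\ge c$. These indices carry at least a fraction $c$ of $E(t)$, and $E(t)\ge cn$.

Note that $u(e^{tu}-1)\ge0$ for every $u$. Taking $b_i=c(e^{tu_i}-1)1\{u_i\ge c\}$ in (8) therefore gives
$$
\sum_{i\in A}\varepsilon_iu_i(e^{tu_i}-1)\gtrsim(1-e^{-ct})E(t)\gtrsim\min(t,1)E(t).
$$
For $t\ge L_n/\sqrt n$, this dominates $\sum_A\varepsilon_iu_i=O_P(\sqrt n)$. By (8), the denominator of $G_A$ is $\lesssim E(t)+e^{tu_1}$. Also $E(t)\ge e^{tu_k}$. With probability tending to one, it follows that
$$
G_A(t)\gtrsim n\min(t,1)\,e^{-t(u_1-u_k)}\qquad\text{for all }t\ge L_n/\sqrt n. \tag{9}
$$

Suppose $k\le m+1$ and $t\le(1-\delta)T_m$. For $t\le1/U$, the right side of (9) is at least $e^{-2}\sqrt n\min(L_n,\sqrt n)$. For $t>1/U$, it is at least $n^{(1+\delta)/2}/\max(U,1)$. Hence $G_A(t)/\sqrt n\to\infty$ uniformly, and with probability tending to one such a flip counts nowhere in this range.

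If $k>m+1$, then (9) still gives $G_A(t)>0$. By (7), the flip can count only if $N_A\ge-o_P(\sqrt n)$. These flips have proportion $2^{-m-1}\cdot\frac12+o_P(1)$, which proves Part 2.

*Part 3.* Suppose $k>m$ and $t\ge(1+\delta)T_m$. Then
$$
G_A(t)\le\frac{nU}{\varepsilon_1}\sum_{i>m}\varepsilon_ie^{-t(x_1-x_i)}.
$$
By (4), the terms with $x_1-x_i\le4\Delta_m$ contribute $O_P(n^{-(1+\delta)/2})$ to the sum. The others contribute at most $n^{-2}\sum_i\varepsilon_i=O_P(1/n)$. Thus $G_A(t)\le o_P(\sqrt n)$ uniformly in $t$.

Fix $\zeta>0$. By (7), all but a vanishing proportion of the flips with $k>m$ and $N_A>\zeta\sqrt n$ count throughout this range. Letting $\zeta\downarrow0$ gives the proportion $2^{-m}\cdot\frac12-o_P(1)$. ∎

### A.6 Proofs of Corollaries 1 and 2

Part 1 of Theorem 5 holds for every $L$, and hence for some $L_n\to\infty$. Also $\sqrt n\,T_m\to\infty$ in probability, because $\Delta_m\le2U$. Since $2^{-m-2}<\alpha/2<2^{-m-1}$, the three parts together give Corollary 1.

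For Corollary 2(a), write $x_i=E_i^{1/\kappa}$ with $E_i$ standard exponential. The spacing $\Lambda_m=E_{[1]}-E_{[m+1]}$ has distribution function $(1-e^{-s})^m$, and $E_{[1]}/\log n\to1$ in probability. By the mean value theorem,
$$
T_m=\{1+o_P(1)\}\,\frac{\kappa(\log n)^{2-1/\kappa}}{2\Lambda_m}.
$$
This tends to infinity for $\kappa>1/2$ and to zero for $\kappa<1/2$. For $\kappa=1/2$ it converges in distribution to the continuous variable $1/(4\Lambda_m)$. By Corollary 1 with $\delta\downarrow0$, the limiting power is $\lim\Pr(T_m>t)$. This gives the three stated values.

For a lognormal covariate, $\log x_{[2]}$ has order $(\log n)^{1/2}$, and $\log x_{[1]}-\log x_{[2]}$ has order $(\log n)^{-1/2}$ in probability. Hence $\Delta_1/\log n\to\infty$, so $T_1\to0$ in both cases of (b).

Part 2 of Theorem 5 with $m=0$ and Part 3 with $m=1$ now give uniform convergence to $1/4$ on $\beta_0\le\beta-c$. With probability tending to one, all ten points examined by the algorithm lie below $\beta-0.1$. Since $\alpha/2<1/4$, none of them is rejected. ∎
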